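# Wilks' Test of the Power Law against the Stretched Exponential: What Survives Clustering and Arbitrary Volatility?

Claude

*Autonomous unpublished manuscript*

## Abstract

Malevergne, Pisarenko and Sornette (2003) stated a $\chi^2$ limit for the log-likelihood ratio $W$ of the Stretched-Exponential model against the Pareto model, for independent, exactly Pareto data above one known threshold. We find the limit of $W$ jointly over a continuum of empirical thresholds. The data are a regularly varying mixing series with clustered extremes, multiplied by an independent volatility that need not be stationary, smooth or mixing. The limit is $G(t)_+^2/t$, where $G$ has the same law as the Gaussian limit of the exceedance counts.

Three consequences follow. The calibration for independent data is valid if and only if a clustering factor $\sigma^2$ tends to one, and this fails for every Gaussian GARCH(1,1) process. Dividing $W$ by a count of neighbouring exceedances restores the law $\frac12\delta_0+\frac12\chi_1^2$ in the whole class. After this division, independence is the least favourable case for a scan over thresholds, so one critical value serves the whole class. We also obtain the exact limiting power against Stretched-Exponential tails.

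**key-words:** Likelihood Ratio, Pareto distribution, Stretched-Exponential distribution, Extremal Clustering, Stochastic Volatility

## 1 Motivation of the present work

Whether large returns follow a power law decides how risk is extrapolated beyond the sample. Malevergne, Pisarenko and Sornette (2003), hereafter MPS, noticed that the Pareto law is a limit of Stretched-Exponential (SE) laws as the exponent $c$ goes to zero. The theorem in their Appendix D asserts that, for an independent Pareto sample, the doubled log-likelihood ratio $W$ tends to $\chi_1^2$.

Since the likelihood is maximized over $c>0$, the correct limit is $Z_+^2$, where $Z$ is standard normal and $Z_+=\max(Z,0)$. This is the boundary effect of Chernoff (1954) and Self and Liang (1987), and we claim no credit for it. The leading term of $W$ is the coefficient-of-variation statistic used against lognormal tails by del Castillo and Puig (1999) and by Malevergne, Pisarenko and Sornette (2011). Rodionov (2023) gives other tests between classes of tails. These results concern independent samples.

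The returns studied by MPS are far from that setting. Their tails are at best approximately Pareto, their extremes cluster, and their volatility has long memory, seasonality and changes of regime. The test is also run at eighteen sample quantiles.

These difficulties have been studied in the literature on tail estimation. For stationary mixing series, Hsing (1991), Drees (2000, 2003), Rootzén (2009) and Drees and Rootzén (2010) developed the block methods that we use. Drees showed, using the homogeneity of the limiting covariance, that clustering multiplies the variance of Hill's estimator by a single factor. For the higher-order statistics of de Haan, Mercadier and Zhou (2016) and Chavez-Demoulin and Guillou (2017), the variance involves the whole covariance function.

Kulik and Soulier (2011) treat a long-memory volatility with independent innovations. Einmahl, de Haan and Zhou (2016) treat independent data with a changing scale. Bücher and Jennessen (2022) add serial dependence, assuming a Hölder-continuous scale, $2+\delta$ moments of the block counts and a bound on their increments. Li and Peng (2026) study locally stationary tails.

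Our theorem allows clustering together with a volatility of arbitrary roughness and memory. In the stationary case and at one threshold, convergence of $W$ to a multiple of $Z_+^2$ could be derived from Drees's approximations and our Lemma 1. To our knowledge, the following are new:

- the identification of the whole Wilks process with the process of exceedance counts;
- its validity under such volatilities;
- the universal bound for scans over thresholds.

The identification rests on the observation that the score is obtained from the counts by applying one integral transformation twice. Jost (2007), extending work of Deheuvels, Jeulin, Yor and Molchan, showed that this transformation preserves the relevant self-similar Gaussian laws.

Section 2 sets out the model, Section 3 describes the results and Section 4 discusses them. Appendices A and B contain two lemmas. The theorems are stated formally and proved in Appendices C and D. Appendix E checks the assumptions on examples.

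## 2 The statistic and the model

### 2.1 The likelihood ratio above a sample quantile

Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the ordered observations. Above a threshold $u$, the SE density is

$$f(x\mid b,c)=b\,u^{-c}x^{c-1}\exp\Big[-\frac bc\big((x/u)^c-1\big)\Big],\qquad x\ge u,\quad b,c>0 .$$

Its limit as $c\to0$ is the Pareto density $bu^bx^{-b-1}$. We fit both models to $X_{(1)},\dots,X_{(j)}$ with threshold $X_{(j+1)}$, using the likelihood of independent data. Twice the difference of the maximized log-likelihoods is denoted by $W_j$. We put $W_j=0$ unless $X_{(1)}>X_{(j+1)}>0$.

### 2.2 Assumptions

The observations are

$$X_i=s_i\,\varepsilon_i,\qquad i=1,\dots,n .$$

The sequence $(\varepsilon_i)_{i\in\mathbb Z}$ is strictly stationary. The volatility $(s_1,\dots,s_n)$ is a positive vector, random or not, that may depend on $n$ and is independent of $(\varepsilon_i)$. The survival function $\bar F$ of $\varepsilon_0$ is continuous, so that $U_i=\bar F(\varepsilon_i)$ is uniform.

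**(A1)** $\bar F$ is regularly varying with index $-b<0$.

**(A2)** For all $h\in\mathbb Z$ and $x,y\ge0$, the limit

$$\lambda_h(x,y)=\lim_{p\downarrow0}p^{-1}\Pr(U_0<px,\ U_h<py)$$

exists. Moreover, there are $K<\infty$ and a summable sequence $\rho_h\ge0$ such that

$$\Pr(U_0<x,\ U_h<x)\le\rho_hx+Kx^2,\qquad h\ge0,\quad 0<x\le1 .$$

The distance from an exact Pareto tail is measured by

$$a(x)=\sup_{0<t\le2}t^{-1/2}\,\big|\bar F(xt^{-1/b})/\bar F(x)-t\big| .$$

Under (A1), the uniform convergence theorem and Potter's bounds give $a(x)\to0$ as $x\to\infty$.

Let $k=k_n\to\infty$ be integers with $k/n\to0$. Let $u=u_n$ be the smallest positive solution of $\sum_i\bar F(u/s_i)=k$, and put

$$p_i=\bar F(u/s_i),\qquad p^*=\max_ip_i .$$

Write $\beta(l)$ for the $\beta$-mixing coefficients of $(\varepsilon_i)$.

**(A3)** There are positive integers $l=l_n$ and $r=r_n$ with $l/r\to0$ and $n\beta(l)/r\to0$ such that, in probability,

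$$r\,p^*\to0,\qquad k^{-1/2}\sum_ip_i\,a(u/s_i)\to0 .$$

For constant volatility, the last two conditions are the usual $rk/n\to0$ and $\sqrt k\,a(u)\to0$. They are unchanged when the $s_i$ are permuted, so they place no restriction on how the volatility is arranged in time.

### 2.3 A measure of clustering

Define

$$\Gamma_n(t,t')=\frac1k\sum_{i,i'=1}^n\lambda_{i'-i}(tp_i,\,t'p_{i'}),\qquad \sigma_n^2=\Gamma_n(1,1)\ge1 .$$

For constant volatility,

$$\Gamma_n\to\sum_{h\in\mathbb Z}\lambda_h,\qquad \sigma_n^2\to\sigma^2=1+2\sum_{h\ge1}\chi_h,$$

where $\chi_h=\lambda_h(1,1)$ is the extremogram of Davis and Mikosch (2009).

For any window $q=q_n\to\infty$ with $q\le r$, we estimate $\sigma_n^2$ by

$$\hat\sigma^2=\frac1k\,\#\big\{(i,i'):\ |i-i'|\le q,\ \min(X_i,X_{i'})>X_{(k+1)}\big\}.$$

This is a truncated long-run variance estimator of the customary kind. It uses only ranks and requires no estimate of the volatility.

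## 3 How does dependence distort Wilks' test?

### 3.1 A single threshold

Theorem 1 (Appendix C) shows that, under (A1)–(A3),

$$\Pr(W_k>x)-\mathrm E\,\bar\Phi(\sqrt x/\sigma_n)\to0\quad(x\ge0),\qquad W_k/\hat\sigma^2\Rightarrow Z_+^2 . \tag{1}$$

Here $\bar\Phi$ is the normal survival function and $\Rightarrow$ denotes convergence in law.

This contains the corrected theorem of MPS. Indeed, for independent Pareto data, the ratios $X_{(i)}/X_{(k+1)}$, $i\le k$, form an ordered Pareto sample, and $\sigma_n=1$.

When $\sigma_n\to\sigma$, the rule $W_k>3.84$ has limiting size $\bar\Phi(1.96/\sigma)$. This is 2.5% without clustering and exceeds 5% once $\sigma^2>1.42$. For the moving maximum of $m$ independent Pareto variables, $\chi_h=(1-h/m)_+$ and $\sigma^2=m$. The size is then 16% for $m=4$ and approaches 50% as $m$ grows. By contrast, the rule $W_k>2.71\,\hat\sigma^2$ has limiting size 5% throughout the model.

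### 3.2 Many thresholds

If $\Gamma_n\to\Gamma$, then for every $t_0\in(0,1]$,

$$\big(W_{\lfloor kt\rfloor}\big)_{t_0\le t\le1}\Rightarrow\big(G(t)_+^2/t\big)_{t_0\le t\le1} \tag{2}$$

in the uniform norm, where $G$ is centred Gaussian with covariance $\Gamma$.

In general $G$ is not a multiple of a Brownian motion. For example, take $\varepsilon_i=\max(\zeta_i,\zeta_{i-1}/2)$ with independent Pareto variables $\zeta_i$ of index one. Then $\lambda_1(x,y)=\frac23\min(x,y/2)$, so $\Gamma(1,1)=5/3$ while $\Gamma(\frac12,1)=1$. No scalar correction can therefore make the process (2) distribution-free.

A scalar correction nevertheless controls the level. With $B$ a standard Brownian motion,

$$\limsup_n\ \Pr\Big(\max_{\lfloor t_0k\rfloor\le j\le k}\frac{W_j}{\hat\sigma^2}\ge x\Big)\le\Pr\Big(\sup_{t_0\le t\le1}\frac{B(t)_+^2}{t}\ge x\Big),\qquad x>0 . \tag{3}$$

Independent data have the Brownian limit, so the bound is sharp. With the critical value given by (3), the threshold may be chosen in this range after looking at the data.

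### 3.3 Stretched-Exponential alternatives

Suppose that a stationary series has an SE tail and that $\sqrt k/\log(n/k)\to\mu$. Theorem 2 (Appendix D) gives

$$W_k/\hat\sigma^2\Rightarrow(Z+\mu/\sigma)_+^2 . \tag{4}$$

The limiting power does not depend on the parameters of the SE law. The test is consistent exactly when $k/\log^2(n/k)\to\infty$. This logarithmic scale is familiar from approximation rates for independent extremes (Reiss 1989).

## 4 Discussion and Conclusions

### 4.1 Implications for the empirical comparison

At the 95% quantile, MPS report $W=5.71$ and $W=9.0$ for the two tails of the Dow Jones. By (1), these values reject the power law at the 5% level only if $\hat\sigma^2$ is below about $2.1$ and $3.3$, respectively. We have not recomputed $\hat\sigma^2$ from their data.

At their highest quantile, $\sqrt k/\log(n/k)$ is about $1.4$ to $1.6$. Taken as a rough guide, (4) gives their test a power below 40% there, even without clustering. Failure to reject at that quantile is thus weak evidence for a power law.

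### 4.2 Limits of the results

The statements are asymptotic and carry no rate of convergence. Feedback from returns to volatility is allowed inside $\varepsilon$, as in GARCH, but not through the factor $s$. The heavy-tailed factor $\varepsilon$ must be mixing. We make no claim about the log-Weibull test, whose score is different.

## Appendix A. A deterministic bound on the likelihood ratio

Let $y_i=\log(X_{(i)}/X_{(j+1)})$ for $i\le j$, and suppose that they are not all zero. Put $S_\nu=j^{-1}\sum_iy_i^\nu$, $M=\max_iy_i$, and

$$\delta=S_1-\frac{S_2}{2S_1},\qquad v=\frac{S_3}{3S_1}-\Big(\frac{S_2}{2S_1}\Big)^2,\qquad \eta=\frac{M\delta_+}{v}.$$

**Lemma 1.** *We have $v>0$. The statistic $W_j$ is unchanged when all $y_i$ are multiplied by a positive constant, and it vanishes if and only if $\delta\le0$. Moreover,*

$$\frac{j\delta_+^2}{v(1+\eta)}\le W_j\le\frac{j\delta_+^2}{v(1-\eta)},$$

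*the upper bound holding when $\eta<1$.*

**Proof.** Let $Y$ have density $\#\{i:y_i>y\}/(jS_1)$ on $[0,M]$. Then

$$\mathrm EY=\frac{S_2}{2S_1},\qquad \operatorname{Var}Y=v>0,\qquad \mathrm Ee^{cY}=\frac{\sum_i(e^{cy_i}-1)}{c\,jS_1}.$$

Up to a common term, the two log-likelihoods are

$$j\log b+cjS_1-\frac bc\sum_i(e^{cy_i}-1)\qquad\text{and}\qquad j\log b-bjS_1 .$$

Maximizing each over $b$ gives

$$W_j=2j\sup_{c>0}g(c),\qquad g(c)=cS_1-\log\mathrm Ee^{cY}.$$

This proves the scale invariance. The function $g$ is concave, with $g(0)=0$ and $g'(0)=\delta$. Hence $W_j=0$ exactly when $\delta\le0$.

Let $\delta>0$. We use the curvature comparison of Bach (2010). The quantity $-g''(c)$ is the variance of $Y$ under the weight $e^{cY}/\mathrm Ee^{cY}$, which lies in $[e^{-cM},e^{cM}]$. A variance is a minimal mean squared deviation, so

$$ve^{-cM}\le-g''(c)\le ve^{cM}.$$

Integrating twice and maximizing over $c>0$ yields

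$$\frac v{M^2}\psi(\eta)\le\sup_{c>0}g(c)\le\frac v{M^2}\psi(-\eta),\qquad \psi(x)=(1+x)\log(1+x)-x,$$

the upper bound holding for $\eta<1$. Since $\psi(0)=\psi'(0)=0$ and $\psi''(x)=1/(1+x)$, we have $\psi(\eta)\ge\eta^2/(2+2\eta)$ and $\psi(-\eta)\le\eta^2/(2-2\eta)$. ∎

The lemma controls the supremum over all $c>0$, including the range $c>b$ in which $\mathrm EX_+^c$ is infinite.

## Appendix B. The exceedance counts

Each $\lambda_h$ is nondecreasing in both arguments and homogeneous of degree one. Also $\lambda_0(x,y)=\min(x,y)$ and $\lambda_h(x,y)\le\rho_{|h|}\max(x,y)$. Thus $\Gamma_n$ is nondecreasing and homogeneous of degree one, and

$$1\le\sigma_n^2\le C,\qquad \Gamma_n(\theta t,\theta't')\le\max(\theta,\theta')\,\Gamma_n(t,t'). \tag{5}$$

Throughout, $C$ denotes a constant that may change from line to line. By (5), the functions $\Gamma_n$ are bounded and equicontinuous on compact subsets of $(0,\infty)^2$.

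Put $V_i=(X_i/u)^{-b}$ if $X_i>0$ and $V_i=\infty$ otherwise. Define

$$I_i(t)=\mathbf 1\{V_i<t\},\qquad N(t)=\sum_iI_i(t),\qquad e_n(t)=\frac{N(t)-kt}{\sqrt k}.$$

We use two published results.

**(R1)** (Eberlein 1984.) If $L$ intervals of indices are separated by gaps of length at least $l$, the joint law of the corresponding pieces of $(\varepsilon_i)$ is within total variation distance $L\beta(l)$ of the product of their laws.

**(R2)** (van der Vaart and Wellner 1996, Theorem 2.11.1.) For each $n$, let $Z_J$ be finitely many independent left-continuous processes on $[0,2]$. Let $\mathcal N(\epsilon)$ be the covering number of $[0,2]$ for the random semimetric $[\sum_J(Z_J(t)-Z_J(t'))^2]^{1/2}$. Suppose that, for all $\epsilon>0$ and all $\gamma_n\downarrow0$,

$$\sum_J\mathrm E\|Z_J\|_\infty^2\mathbf 1\{\|Z_J\|_\infty>\epsilon\}\to0,\qquad \sup_{|t-t'|<\gamma_n}\sum_J\mathrm E\big(Z_J(t)-Z_J(t')\big)^2\to0,$$

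and $\int_0^{\gamma_n}\sqrt{\log\mathcal N(x)}\,dx\to0$ in probability. Then $\sum_J(Z_J-\mathrm EZ_J)$ is asymptotically uniformly equicontinuous in probability.

**Lemma 2.** *Assume (A1)–(A3) with a nonrandom volatility, and let $\Gamma_n\to\Gamma$ pointwise. Put $\sigma^2=\Gamma(1,1)$. Then:*

*(a) $e_n\Rightarrow G$ uniformly on $[0,2]$, where $G$ is continuous, centred and Gaussian with covariance $\Gamma$;*

*(b) for every $\gamma>0$,*
$$\lim_{\epsilon\downarrow0}\limsup_n\ \Pr\Big(\int_0^\epsilon|\log t|^3\,|e_n(t)|\,\frac{dt}t>\gamma\Big)=0;$$

*(c) $\hat\sigma^2\to\sigma^2$ in probability, and $\Pr(\min_iV_i<k^{-3})\to0$.*

**Proof.**

*Step 1: one and two exceedances.* Let $\pi_i(t)=\mathrm EI_i(t)$, so that $I_i(t)=\mathbf 1\{U_i<\pi_i(t)\}$ almost surely. Since $p^*\to0$, we have $\min_iu/s_i\to\infty$ and $\max_ia(u/s_i)\to0$. For large $n$ and all $t\le2$,

$$|\pi_i(t)-tp_i|\le a(u/s_i)\,p_i\sqrt t,\qquad \pi_i(t)\le2p_i\sqrt t . \tag{6}$$

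By (A3), $|\mathrm Ee_n(t)|\le o(1)\sqrt t$ uniformly in $t\le2$. Also $\Pr(\min_iV_i<k^{-3})\le2k^{-1/2}$, which is the second claim of (c).

From (A2) and (6),

$$\mathrm EI_i(t)I_{i'}(t)\le C\sqrt t\,(p_i+p_{i'})(\rho_{|i-i'|}+p^*).$$

Put $R_m=\sum_{h\ge m}\rho_h$. For every index set $A$ and every $m\ge0$, it follows that

$$\sum_{i,i'\in A,\ m\le|i-i'|\le r}\mathrm EI_i(t)I_{i'}(t)\le C\sqrt t\,(R_m+rp^*)\sum_{i\in A}p_i . \tag{7}$$

The functions $p^{-1}\Pr(U_0<px,U_h<py)$ are 1-Lipschitz in $x$ and in $y$, so they converge to $\lambda_h$ uniformly on compact sets. Take $p=p_i+p_{i+h}$ and use (6). For fixed $h,t,t'$, uniformly in $i$,

$$\mathrm EI_i(t)I_{i+h}(t')=\lambda_h(tp_i,t'p_{i+h})+o(p_i+p_{i+h}). \tag{8}$$

*Step 2: blocks adapted to the volatility.* Replacing $l$ by $\max(l,\lceil\sqrt r\,\rceil)$, we may assume $l\to\infty$. Cut $\mathbb Z$ into alternating long blocks of length $r-l$ and short blocks of length $l$, and intersect them with $\{1,\dots,n\}$. Each index lies in a short block for exactly $l$ of the $r$ translates of this pattern. We can therefore choose a translate for which the union $D$ of the short blocks satisfies

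$$\sum_{i\in D}p_i\le kl/r . \tag{9}$$

This choice replaces any smoothness assumption on the volatility.

We have $n/r\ge k/(rp^*)\to\infty$, hence $(n/r+2)\beta(l)\to0$. By (R1), in any limit statement about the law of one family of blocks, long or short, we may treat the blocks of that family as independent.

*Step 3: covariances.* Fix $m\ge1$ and $t,t'\in(0,2]$. Let $P_m(t,t')$ be the sum of $I_i(t)I_{i'}(t')/k$ over the pairs that lie in a common long block and satisfy $|i-i'|<m$.

Once $l\ge m$, every other pair with $|i-i'|<m$ has a member in $D$. By (6) and (9), those pairs contribute at most $Cml/r$ in mean. The pairs with $|i-i'|\ge m$ contribute at most $CR_m$ to $\Gamma_n$. With (8), we obtain

$$\limsup_n|\mathrm EP_m(t,t')-\Gamma(t,t')|\le CR_m . \tag{10}$$

For a block $J$, set $Z_J(t)=k^{-1/2}\sum_{i\in J}I_i(t)$. Combining (7) with (10) and letting $m\to\infty$ gives

$$\sum_{J\text{ long}}\mathrm EZ_J(t)Z_J(t')\to\Gamma(t,t').$$

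Since $\sum_J\mathrm EZ_J(t)\,\mathrm EZ_J(t')\le Crp^*\to0$, the sum of the covariances has the same limit.

For either family, put $\phi_n(t)=\sum_J\mathrm EZ_J(t)^2$. This function is nondecreasing, and $\phi_n(t)\le C\sqrt t$ by (7). For the long blocks, $\phi_n(t)\to\sigma^2t$. For the short blocks, $\phi_n(2)\le Cl/r\to0$ by (7) and (9). By monotonicity, both limits are uniform on $[0,2]$.

*Step 4: the central limit theorem.* Suppose that a block contains $\nu$ indices with $I_i(2)=1$. At most $2m\nu$ of their $\nu^2$ ordered pairs are at distance less than $m$. If $\nu>4m$, then $\nu^2$ is at most twice the number of pairs at distance at least $m$. By (7), for all $\epsilon>0$ and all $m$,

$$\limsup_n\sum_J\mathrm EZ_J(2)^2\,\mathbf 1\{Z_J(2)>\epsilon\}\le CR_m .$$

Letting $m\to\infty$ gives the first condition of (R2).

The $Z_J$ are nonnegative and nondecreasing, so

$$\big(Z_J(t)-Z_J(t')\big)^2\le\big|Z_J(t)^2-Z_J(t')^2\big| .$$

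The second condition thus follows from the uniform convergence of $\phi_n$ to a continuous limit. The same inequality gives $\mathcal N(\epsilon)\le1+\epsilon^{-2}\sum_JZ_J(2)^2$. This sum is bounded in mean, so the third condition holds.

By (R2) and the Lindeberg–Feller theorem, the centred sum over the long blocks converges uniformly in law to a continuous $G$. The centred sum over the short blocks tends uniformly to zero in probability. Together with the bound on $\mathrm Ee_n$, this proves (a).

For independent blocks, the centred sum at $t$ has mean absolute value at most $\phi_n(t)^{1/2}\le Ct^{1/4}$. Markov's inequality, applied to each family, and the bound on $\mathrm Ee_n$ prove (b).

*Step 5: the pair count.* Let $Q(t)=k^{-1}\sum_{|i-i'|\le q}I_i(t)I_{i'}(t)$. By (7) and Step 3,

$$\limsup_n\mathrm E|Q(t)-P_m(t,t)|\le CR_m .$$

A block $J$ contributes at most $2mZ_J(t)/\sqrt k$ to $P_m(t,t)$. For independent blocks, the variance of $P_m(t,t)$ is therefore at most $Cm^2/k$. With (10), this shows that $Q(t)\to\sigma^2t$ in probability for each $t\in(0,2]$.

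Finally, $\hat\sigma^2=Q(\tau)$, where $\tau$ is the $(k+1)$-th smallest $V_i$. By (a), $\tau\to1$ in probability. Since $Q$ is monotone, (c) follows. ∎

## Appendix C. The limit law of Wilks' statistic under dependence

**Theorem 1.** *Assume (A1)–(A3) and fix $t_0\in(0,1]$.*

*(i) If $\Gamma_n$ converges pointwise in probability to a nonrandom $\Gamma$, then $W_{\lfloor kt\rfloor}\Rightarrow G(t)_+^2/t$ uniformly on $[t_0,1]$, where $G$ is continuous, centred and Gaussian with covariance $\Gamma$.*

*The remaining statements do not require $\Gamma_n$ to converge.*

*(ii) For all $x\ge0$, $\Pr(W_k>x)-\mathrm E\,\bar\Phi(\sqrt x/\sigma_n)\to0$. In particular, $W_k\Rightarrow Z_+^2$ if and only if $\sigma_n\to1$ in probability.*

*(iii) $\hat\sigma^2-\sigma_n^2\to0$ in probability, and $W_k/\hat\sigma^2\Rightarrow Z_+^2$.*

*(iv) The bound (3) holds. If $\chi_h=0$ for all $h\ge1$, the maximum in (3) converges in law to $\sup_{t_0\le t\le1}B(t)_+^2/t$.*

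**Proof.** In Steps 1–3 the volatility is nonrandom and $\Gamma_n\to\Gamma$.

*Step 1: the score in terms of the counts.* Let $Hf(t)=\int_0^tf(x)\,dx/x$. Its powers are

$$H^\nu f(t)=\int_0^t\frac{\log^{\nu-1}(t/x)}{(\nu-1)!}\,f(x)\,\frac{dx}x .$$

With the lower limit replaced by a small $\epsilon>0$, these maps are continuous in the uniform norm. The omitted parts are negligible as $\epsilon\downarrow0$, by Lemma 2(b) for $e_n$ and by $\mathrm E|G(t)|\le\sigma\sqrt t$ for $G$. Hence

$$(H^\nu e_n)_{0\le\nu\le4}\Rightarrow(H^\nu G)_{0\le\nu\le4}\quad\text{uniformly on }[t_0/2,2], \tag{11}$$

and the limit is continuous.

Let $j=\lfloor kt\rfloor$, and let $\tau$ be the $(j+1)$-th smallest $V_i$. All remainders below are uniform in $t\in[t_0,1]$. By Lemma 2(a), $\tau=t+o_P(1)$ and the jumps of $N$ on $[0,2)$ are $o_P(\sqrt k)$. Since $N(\tau)\le j<N(\tau+)$,

$$j=k\tau+\sqrt k\,\big(e_n(\tau)+o_P(1)\big).$$

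The nonzero values of $by_i$ are the numbers $\log(\tau/V_i)$ with $V_i<\tau$. Also, $H$ fixes the function $t\mapsto t$. We therefore have the exact identity

$$j\,\frac{b^\nu S_\nu}{\nu!}=H^\nu N(\tau)=k\tau+\sqrt k\,H^\nu e_n(\tau).$$

Subtract the last two displays and use (11). With $\mathrm{Id}$ the identity operator,

$$\frac{b^\nu S_\nu}{\nu!}=1+\frac{(H^\nu-\mathrm{Id})e_n(t)+o_P(1)}{t\sqrt k},\qquad1\le\nu\le4 . \tag{12}$$

Thus $b^2v=1+o_P(1)$. Since $2(H-\mathrm{Id})-(H^2-\mathrm{Id})=-(\mathrm{Id}-H)^2$, we also get

$$\sqrt k\,b\,\delta=-t^{-1}(\mathrm{Id}-H)^2e_n(t)+o_P(1). \tag{13}$$

Lemma 2(c) gives $M=O_P(\log k)$, so $\eta=o_P(1)$. Lemma 1 now yields

$$W_{\lfloor kt\rfloor}=t^{-1}\big[-(\mathrm{Id}-H)^2e_n(t)\big]_+^2+o_P(1). \tag{14}$$

*Step 2: the operator $\mathrm{Id}-H$ preserves the law of $G$.* This is a case of Jost (2007, Theorem 2.1 and Remark 2.3), whose argument we recall. Since $\Gamma$ is homogeneous, $G$ extends to $(0,\infty)$, and $\tilde G(x)=e^{-x/2}G(e^x)$ is stationary with a continuous covariance. Moreover,

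$$e^{-x/2}\,(\mathrm{Id}-H)G(e^x)=\tilde G(x)-\int_0^\infty e^{-y/2}\,\tilde G(x-y)\,dy .$$

This filter has transfer function

$$1-\frac1{\frac12+\mathrm i\omega}=\frac{\mathrm i\omega-\frac12}{\mathrm i\omega+\frac12},$$

which has modulus one. It leaves the spectral measure unchanged, and hence the Gaussian law.

Applying this twice and using symmetry, $-(\mathrm{Id}-H)^2G$ has the law of $G$. With (11) and (14), this proves (i). Taking $t=1$ and using Lemma 2(c) gives (iii) and the limit in (ii). For $x=0$, we use (13) and the fact that $W_k>0$ exactly when $\delta>0$.

*Step 3: independence is least favourable.* By monotonicity and homogeneity,

$$\Gamma(t,t')\ge\Gamma(t\wedge t',t\wedge t')=\sigma^2\,(t\wedge t'),$$

with equality when $t=t'$. Thus $G(t)/(\sigma\sqrt t)$ and $B(t)/\sqrt t$ both have unit variance, and the first has the larger covariances.

Slepian's (1962) inequality states that, of two continuous centred Gaussian processes with equal variances, the one with the larger covariances has the stochastically smaller supremum. Together with (i), Lemma 2(c) and the portmanteau theorem, it gives (3). The constraint $c>0$ matters here, because it makes the supremum one-sided.

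If $\chi_h=0$ for all $h\ge1$, then $\lambda_h=0$ for $h\ne0$ and $\Gamma_n(t,t')=t\wedge t'$. This gives the last claim of (iv).

*Step 4: the general case.* For a nonrandom volatility, (5) shows that every subsequence has a further subsequence along which $\Gamma_n$ converges. The preceding arguments apply along it. Hence the limits in (ii)–(iv) hold along the full sequence.

For a random volatility, place all the volatility vectors on one probability space, independently of $(\varepsilon_i)$. Every subsequence has a further subsequence along which the limits in (A3) hold almost surely. In case (i), we may also require $\Gamma_n\to\Gamma$ almost surely at rational points, and hence everywhere by (5). Conditioning on the volatility does not change the law of $(\varepsilon_i)$, so the nonrandom case applies conditionally. Bounded convergence removes the conditioning.

Finally, $\bar\Phi(1/\sigma)$ is strictly increasing in $\sigma$, and $\sigma_n\ge1$. So $\mathrm E\,\bar\Phi(1/\sigma_n)\to\bar\Phi(1)$ forces $\sigma_n\to1$ in probability. The converse implication in (ii) is immediate. ∎

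## Appendix D. Power against the Stretched-Exponential model

**Theorem 2.** *Let $X_i=\varepsilon_i$, where $\bar F$ is continuous and equals $\exp[-(x/d)^c]$ for large $x$, with $c,d>0$. Assume (A2), and let $l/r\to0$, $n\beta(l)/r\to0$ and $rk/n\to0$. Put $\sigma^2=1+2\sum_{h\ge1}\chi_h$, and suppose that $\sqrt k/\log(n/k)\to\mu\in[0,\infty]$.*

*If $\mu<\infty$, then $W_k/\hat\sigma^2\Rightarrow(Z+\mu/\sigma)_+^2$. If $\mu=\infty$, then $W_k/\hat\sigma^2\to\infty$ in probability.*

**Proof.** The variables $X_i'=1/U_i$ are exactly Pareto with index one and satisfy (A1)–(A3). Primes denote quantities computed from them, with $j=k$. Appendices B and C give

$$S_\nu'\to\nu!\ \ (\nu\le4),\qquad \sqrt k\,\delta'\Rightarrow\sigma Z,\qquad M'=O_P(\log k),$$

and

$$\ell:=\log X'_{(k+1)}=\log(n/k)+o_P(1).$$

With probability tending to one, the $k+1$ largest observations satisfy $X_{(i)}=d(\log X'_{(i)})^{1/c}$. On this event, the two samples have the same $\hat\sigma$. After multiplication by $c\ell$, which does not change $W_k$, the log-excesses of $X$ are

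$$y_i=\ell\log(1+y_i'/\ell).$$

Taylor's formula gives $0\le y_i\le y_i'$ and

$$\Big|y_i-y_i'+\frac{y_i'^2}{2\ell}\Big|\le\frac{y_i'^3}{3\ell^2},\qquad \Big|y_i^2-y_i'^2+\frac{y_i'^3}{\ell}\Big|\le\frac{y_i'^4}{\ell^2},\qquad |y_i^3-y_i'^3|\le\frac{3y_i'^4}{2\ell}.$$

Therefore

$$S_1=S_1'-\frac{1+o_P(1)}\ell,\qquad S_2=S_2'-\frac{6+o_P(1)}\ell,\qquad S_3=6+o_P(1).$$

The gradient of $\delta$ at $(S_1,S_2)=(1,2)$ is $(2,-\frac12)$. It follows that

$$\delta=\delta'+\frac{1+o_P(1)}\ell,\qquad v=1+o_P(1),\qquad M=O_P(\log k).$$

If $\mu<\infty$, then $\sqrt k\,\delta\Rightarrow\sigma Z+\mu$ and $\eta=o_P(1)$, so Lemma 1 gives the claim. If $\mu=\infty$, then $\sqrt k\,\delta\to\infty$ in probability, and the lower bound of Lemma 1 gives

$$W_k\ge\tfrac12\min\big(k\delta_+^2/v,\ k\delta_+/M\big)\to\infty .$$

In both cases $\hat\sigma\to\sigma$ in probability. ∎

## Appendix E. Verification of the assumptions

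### E.1 GARCH(1,1) processes

Let $\varepsilon_i=w_iz_i$ with independent standard normal $z_i$, and

$$w_{i+1}^2=\alpha_0+A_iw_i^2,\qquad A_i=\alpha_1z_i^2+\alpha_2 .$$

Assume $\alpha_0,\alpha_1>0$, $\alpha_2\ge0$ and $\mathrm E\log A_0<0$. Let $b>0$ solve $\mathrm EA_0^{b/2}=1$.

The stationary solution is jointly regularly varying, and the tails of $w_0$ and $\varepsilon_0$ are asymptotic to positive multiples of $x^{-b}$ (Basrak, Davis and Mikosch 2002). It is geometrically $\beta$-mixing (Francq and Zakoïan 2006). This gives (A1) and the existence of the $\lambda_h$.

For the inequality in (A2), let $h\ge1$ and write $w_h^2=\Pi w_1^2+\Xi$ with $\Pi=A_1\cdots A_{h-1}$. Then $0\le\Xi\le w_h^2$, and $(\Pi,\Xi,z_h)$ is independent of $(\varepsilon_0,w_1)$. Suppose that $\varepsilon_0$ and $\varepsilon_h$ both exceed $x\ge1$. There are two cases.

- If $z_h^2\Xi\ge x^2/2$, independence bounds the probability by $2\bar F(x)\bar F(x/\sqrt2)\le C\bar F(x)^2$.
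- Otherwise $z_h^2\Pi w_1^2>x^2/2$ and $w_1^2>\alpha_1x^2$, so that $w_1^4>\alpha_1x^4/(2z_h^2\Pi)$. This has probability at most $C\bar F(x)(\mathrm EA_0^{b/4})^{h-1}$.

Jensen's inequality gives $\mathrm EA_0^{b/4}<1$, and levels $x<1$ are covered by enlarging $K$. Thus (A2) holds.

Finally, $w_1^2\ge\alpha_1\varepsilon_0^2$ gives $\chi_1\ge\bar\Phi(\alpha_1^{-1/2})>0$. Hence $\sigma^2>1$ for every such process.

### E.2 Volatilities with arbitrary memory

Suppose that $\beta(l)$ decays geometrically, that $\bar F(x)\sim C_0x^{-b}$, and that

$$\max_is_i\big/\min_is_i=O_P(n^\epsilon)\quad\text{for every }\epsilon>0 .$$

The last condition holds for any seasonal or regime-switching pattern bounded away from zero and infinity. It also holds when the $\log s_i$ are Gaussian with bounded means and variances, whatever their correlations, and for products of these two types.

Since $\min_ip_i\le k/n$, we have $p^*=O_P(kn^{\epsilon-1})$ for every $\epsilon>0$. Take $l=\lceil\log^2n\rceil$ and $r=\lceil\log^3n\rceil$. Because $a(x)\to0$, (A3) holds whenever $k\to\infty$ slowly enough.

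If moreover $\bar F(x)=C_0x^{-b}(1+O(x^{-b\kappa}))$ for some $\kappa>0$, then $a(x)=O(\bar F(x)^\kappa)$. The last expression in (A3) is then $O_P(\sqrt k\,(p^*)^\kappa)$. So (A3) holds for all $k\to\infty$ with $k\le n^\theta$ and $\theta<2\kappa/(1+2\kappa)$. This is the same range of exponents as for Hill's estimator with independent, identically distributed data.
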